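# Holdout cross-validation for large non-Gaussian covariance matrices: second-order error and exact optimal split

Claude

*Autonomous unpublished manuscript*

## Abstract

The holdout estimator of a covariance matrix takes its eigenvectors from a train set and its eigenvalues from a test set. For rotationally invariant noise, Lamrani, Collins and Bouchaud reduced its expected Frobenius error to the second moment of the oracle eigenvalues, which they approximated for an inverse Wishart population. We compute the limit of this moment and its increments in the sample size, for a general class of population spectra and with only four moments of the noise. This gives the excess error of the holdout over the oracle, and the optimal split, with exact constants. Under an explicit condition, which we verify for Gaussian and nearly Gaussian noise, the optimal train-test ratio is proportional to the square root of the dimension. The condition can fail: for a noise whose norm takes two values, the optimal ratio stays bounded and the holdout beats the full-sample oracle.

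## 1 Introduction

When the dimension $n$ is comparable to the number $t$ of observations, the sample eigenvalues must be corrected before they are used. The best correction for the Frobenius norm, called the oracle, depends on the unknown population covariance $\Sigma$. Ledoit and Péché [1] found its asymptotic form for noise with independent entries. Analogous formulae for multiplicative, correlated and weighted models appear in [2, 3, 4].

The holdout method estimates the oracle eigenvalues on a test set of size $m$. Lam [5] proved that it is asymptotically efficient for a wide range of $m=o(t)$, when the noise has independent entries with twenty moments. Choosing within this range requires the next term of the error. Lamrani, Bongiorno and Potters [6] considered Gaussian data and an inverse Wishart $\Sigma$. By substituting the limiting oracle into the error, they found that the best ratio $k=t/m$ grows like $\sqrt n$.

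The closest work is that of Lamrani, Collins and Bouchaud [7]. For any rotationally invariant noise with four moments, they expressed the error through the second moment of the oracle eigenvalues (Proposition 1 below). For an inverse Wishart $\Sigma$, they replaced the oracle by a linear or quadratic shrinkage, and the linear one again gave $k\propto\sqrt n$. General populations were left open.

Knowing the limit of the oracle moment does not determine the split, because the competing terms have size $n^{-1/2}$. One needs the change of this moment when about $\sqrt n$ observations are removed, up to $o(n^{-1/2})$. Lin and Pan [8] obtained rates for the oracle eigenvalues, but they assume independent entries, all moments, and a regular sample spectrum. In our setting the coordinates are dependent and the limiting sample spectrum may be unbounded.

We obtain the required precision in Theorem 1, with no approximation of the oracle. The proof borrows three ideas: controlling eigenvectors by two resolvents and a centred observable [9, 8], differentiating a rotational invariance [10], and combining integration by parts with the Poincaré inequality [11]. We work with the inverse of the sample covariance, which moves the heavy tail to a finite point. We then integrate the stability factor over the spectrum, which removes the need for regularity of the sample spectrum.

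Section 2 contains the definitions. Section 3 gives the error and the optimal split, and Section 4 treats examples. The resolvent estimates are proved in the Appendix.

## 2 Definitions

### 2.1 Noise model, oracle and holdout estimators

We write $\tau=\frac1n\mathrm{Tr}$ and $\|M\|^2=\tau(MM^*)$. The operator norm is $\|\cdot\|_{op}$ and the Euclidean norm is $|\cdot|$. The symbol $\lesssim$ hides a constant independent of $n$.

The observations are $\sqrt\Sigma\,\xi_j$, where the $\xi_j\in\mathbb R^n$ are i.i.d., rotationally invariant and satisfy $\mathbb E\,\xi_j\xi_j^\top=1$. Thus $\xi_j=\sqrt{nw_j}\,u_j$, with $u_j$ uniform on the unit sphere and $w_j$ an independent weight of mean one. Put

$$v_j=\sqrt\Sigma\,u_j,\qquad y_j=\sqrt{w_j}\,v_j,\qquad S_T=\sum_{j\le T}y_jy_j^\top .$$

The sample covariance of the first $T$ observations is $E_T=\frac nTS_T$. Let $V_T$ be an orthonormal eigenbasis of $S_T$. When $T<n$, the basis of the kernel is drawn uniformly at random.

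**Definition 2.1.** The oracle estimator and its second moment are

$$\Xi^O_T=V_T\,\mathrm{Diag}(V_T^\top\Sigma V_T)\,V_T^\top,\qquad \Psi_n(T)=\mathbb E\|\Xi_T^O\|^2 .$$

For $1\le m<t$, let $T=t-m$ and let $E_{\rm out}$ be the sample covariance of the last $m$ observations. The holdout estimator is

$$\Xi^H=V_T\,\mathrm{Diag}(V_T^\top E_{\rm out}V_T)\,V_T^\top .$$

**Assumptions.**

**(H1)** The weights are almost surely positive. Their law $F_n$ converges weakly to a law $F$ on $(0,\infty)$, and $\mathbb Ew^2\to\gamma<\infty$.

**(H2)** $\Sigma$ is deterministic. Its spectral law $H_n$ converges weakly to a law $H$ that has compact support in $(0,\infty)$ and is not a point mass. The largest distance from an eigenvalue of $\Sigma$ to $\operatorname{supp}H$ tends to zero, and

$$\int(\sigma-v)^{-2}\,dH(\sigma)=\infty\quad\text{for every }v\in\operatorname{supp}H .$$

The last condition holds for finite mixtures of atoms and of densities on intervals that are bounded below by a multiple of the distance to the endpoints. (H1) covers all the noises considered in [7], including the Student norm with any $\nu>4$.

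**Definition 2.2.** A ratio $a=1/q=\lim t/n$ is *admissible* if $a>1$, or if $0<a<1$ and $\mathbb P(w<w_0)=o(n^{-1/2})$ for some $w_0>0$.

We will use the following fact. It follows from the Gaussian bound of [12, Theorem II.13] by normalizing the columns.

**(SV)** Let $j=O(n)$ and fix $s>0$. With probability $1-O(e^{-cn})$, the $\min(n,j)$ singular values of $(u_1|\cdots|u_j)$ lie within $s$ of $[\,|1-\sqrt{j/n}|,\ 1+\sqrt{j/n}\,]$.

### 2.2 Self-consistent equations

For $a>0$, define

$$\varphi(\beta)=a\int\frac{w\,dF(w)}{1-\beta w},\qquad \psi(\alpha)=\int\frac{\sigma\,dH(\sigma)}{1-\alpha\sigma},\qquad A_r(\alpha)=\int\frac{\sigma^r\,dH(\sigma)}{|1-\alpha\sigma|^2}.$$

For $z=x+i\eta\in\mathbb C^+$, the system

$$\alpha=z\varphi(\beta),\qquad\beta=z\psi(\alpha)\tag{1}$$

has a unique solution in $\mathbb C^+\times\mathbb C^+$, holomorphic in $z$. This is [13, Propositions 1.1 and 1.2], after complex conjugation, with ratio $1/a$, spectral parameter $1/(az)$ and unknowns $-\beta,-\alpha$. We write $\alpha(x)$ for the boundary value.

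**Definition 2.3.** Set $\Psi(0)=(\int\sigma\,dH)^2$. For $a>0$, with $A_r$ evaluated at $\alpha(x)$, set

$$\Psi(a)=\frac1\pi\int_0^\infty\frac{A_2^2}{A_1}\operatorname{Im}\alpha(x)\frac{dx}x+\frac{\mathbf 1_{a<1}}{1-a}\left(\int\sigma\,dH-\frac1\pi\int_0^\infty A_2\operatorname{Im}\alpha(x)\frac{dx}x\right)^2.\tag{2}$$

The second term is absent for $a\ge1$. Finally, put $\mathcal E(a)=\int\sigma^2dH-\Psi(a)$.

The function $\delta=A_2/A_1$ is the shrinkage of the sample eigenvalue $1/(ax)$; compare [2, 3, 4].

## 3 Frobenius error and optimal split

### 3.1 General holdout error

**Proposition 1** ([7]). With $\gamma_n=\frac n{n+2}\mathbb Ew^2$,

$$\mathbb E\|\Xi^H-\Sigma\|^2=\tau(\Sigma^2)-\Psi_n(t-m)+\frac{3\gamma_n-1}m\,\Psi_n(t-m).\tag{3}$$

*Proof.* The oracle is the orthogonal projection of $\Sigma$ on the matrices that are diagonal in $V_T$. Its expected error is therefore $\tau(\Sigma^2)-\Psi_n(T)$. For a fixed vector $e$, the variable $e^\top E_{\rm out}e$ has mean $e^\top\Sigma e$ and variance $(3\gamma_n-1)(e^\top\Sigma e)^2/m$. Sum over the columns of $V_T$. ∎

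Our main result evaluates (3).

**Theorem 1.** Assume (H1) and (H2).

(i) If $T/n\to a\in[0,\infty)$, then $\Psi_n(T)\to\Psi(a)$. In particular, the holdout error tends to $\mathcal E(a)$ when $(t-m)/n\to a$ and $m\to\infty$.

(ii) $\Psi$ is continuously differentiable on the set of admissible ratios. If $t/n\to a$ with $a$ admissible, then for every sequence $1\le m=o(n)$,

$$\boxed{\ \mathbb E\|\Xi^H-\Sigma\|^2-\mathbb E\|\Xi^O_t-\Sigma\|^2=\frac{(3\gamma-1)\Psi(a)}m+\Psi'(a)\frac mn+o\Big(\frac1m+\frac mn\Big).\ }\tag{4}$$

The proof rests on two lemmas, proved in the Appendix. For $S=S_T$, let

$$L=(1-zS)^{-1},\qquad G=SL,\qquad\text{so that } L=1+zG .$$

If $\lambda_i$ are the eigenvalues of $S$, those of $G$ are $g_i=1/(x_i-z)$, where $x_i=1/\lambda_i$. On the kernel, $g_i=0$. Matrix entries such as $\Sigma_{ij}$ are taken in the basis $V_T$.

Fix $R\ge1$ and a smooth cutoff $0\le\chi(x)\le1$, equal to $1$ on $[-2R,2R]$ and supported in $[-3R,3R]$. Let $\omega_T$ be the expected fraction of eigenvalues in $(0,1/R)$, and let $\eta_0=n^{-0.501}$.

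Let $a_n\to a>0$. For $|x|\le3R$, let $\delta(z)=A_2/A_1$ be computed from (1) with data $(a_n,H_n,F_n)$. For $|x|>3R$, put $\delta=\tau(\Sigma)$.

**Lemma 1.** For $n$ large, $|T-a_nn|\le\sqrt n$ and $\eta_0\le\eta\le1$,

$$\mathbb E\,\frac1n\sum_i\int_{\mathbb R}\big(\Sigma_{ii}-\delta(x+i\eta)\big)^2\operatorname{Im}g_i\,dx\le C_R\,\eta+C\omega_T,$$

where $C$ does not depend on $R$.

For $f\in\{\chi,\chi\delta,\chi\delta^2\}$ and $r\in\{0,1\}$, put

$$J_T[f,r](\eta)=\frac1\pi\int f(x+i\eta)\operatorname{Im}\mathbb E\tau(\Sigma^rG)\,dx .$$

**Lemma 2.** Let $a_n=T/n\to a>0$.

(a) For fixed $z$ with $0<\eta\le1$,

$$\mathbb E\tau(\Sigma^rG)\to\Gamma_r(z,a):=\frac1z\int\sigma^r\Big(\frac1{1-\alpha\sigma}-1\Big)dH .$$

The function $\Gamma_r(\cdot,a)$ is bounded on bounded subsets of this strip, and $\delta$ converges pointwise to its analogue for $(a,H,F)$.

(b) For any sequence $1\le m\le\sqrt n$, the quantity $\frac nm\big(J_{T+m}[f,r]-J_T[f,r]\big)(\eta_0)$ converges. Its limit does not depend on the sequences $T$ and $m$.

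*Proof of Theorem 1.* **Step 1: reduction to $J$.** Split $\Psi_n=\Psi_n^++\Psi_n^0$ into the contributions of the nonzero eigenvalues and of the kernel. Let $\Pi$ be the projector on the kernel and $\theta_n(T)=\mathbb E\tau(\Sigma\Pi)$.

The function $\operatorname{Im}g_i/\pi$ is the Poisson kernel centred at $x_i$, and $2\delta\Sigma_{ii}-\delta^2=\Sigma_{ii}^2-(\Sigma_{ii}-\delta)^2$. Lemma 1 therefore gives

$$\begin{aligned}\Psi_n^+(T)&=2J_T[\chi\delta,1]-J_T[\chi\delta^2,0]+O(C_R\eta+\omega_T),\\ \theta_n(T)&=\tau(\Sigma)-J_T[\chi,1]+O(\eta+\omega_T).\end{aligned}\tag{5}$$

The rank of $S_T$ is $\min(n,T)$. Hence $\Psi_n^0$ vanishes for $a>1$ and is $o(1)$ for $a=1$.

Suppose $a<1$. For a uniform unit vector $e$ of the kernel, $e^\top\Sigma e$ has conditional mean $\mathrm{Tr}(\Sigma\Pi)/(n-T)$ and conditional variance $O(1/n)$. Replacing one observation changes $\Pi$ by a matrix of rank at most two, so $\operatorname{Var}\tau(\Sigma\Pi)=O(1/n)$ by the Efron–Stein inequality. Thus

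$$\Psi_n^0(T)=\frac{\theta_n(T)^2}{1-T/n}+O(1/n).\tag{6}$$

This already proves (i) for $a=0$.

**Step 2: small eigenvalues.** Discarding observations decreases $S_T$. Given $s>0$, for $w_0$ small we can keep $\lfloor(1-s)\min(n,T)\rfloor$ observations with $w_j\ge w_0$, except with exponentially small probability. By (SV), $\omega_T\le s+o(1)$ for $R$ large.

If $a>1$, we can keep $(1+c)n$ such observations. If $a<1$ is admissible, we keep all those with $w_j\ge w_0$ and lose $o(\sqrt n)$ on average. So for admissible $a$, a fixed $R$ gives $\omega_T=o(n^{-1/2})$.

**Step 3: the limit.** In (5), let $n\to\infty$, then $\eta\to0$, then $R\to\infty$, using Lemma 2(a) and bounded convergence. On the real axis,

$$\operatorname{Im}\Gamma_r=A_{r+1}\operatorname{Im}\alpha(x)/x .$$

This vanishes for $x<0$, because $\operatorname{Im}\Gamma_r$ and $\operatorname{Im}\alpha$ are both nonnegative. Since $2\delta A_2-\delta^2A_1=A_2^2/A_1$, we obtain (2) and hence (i).

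**Step 4: increments.** Let $a$ be admissible, $T/n\to a$ and $m\le\sqrt n$. Apply (5) at $\eta_0=o(n^{-1/2})$ to $T$ and $T+m$, with the same $\delta$. By Lemma 2(b) and (6), there is a number $d(a)$ such that

$$\Psi_n(T+m)-\Psi_n(T)=d(a)\frac mn+o\Big(\frac mn+\frac1{\sqrt n}\Big).\tag{7}$$

This holds for all such sequences, so it is uniform over any range $T=an+o(n)$. Summing over blocks of length $\lfloor\sqrt n\rfloor$ extends (7) to every $m=o(n)$.

Take $a_l\ne a_l'$ both tending to $a$. Choose $n_l$ so large that $n_l^{-1/2}$, and the errors in (i) at these two ratios, are $o(|a_l-a_l'|)$. Then (7) gives

$$\frac{\Psi(a_l)-\Psi(a_l')}{a_l-a_l'}\to d(a).$$

The admissible set is open, so $\Psi$ is $C^1$ on it with $\Psi'=d$. Finally, (4) follows from (3), (7) and $2n^{-1/2}\le1/m+m/n$. ∎

### 3.2 Optimal split

**Corollary 1.** Let $t/n\to a$ with $a$ admissible. Let $m_{\rm opt}$ be any minimizer of the expected holdout error over $1\le m<t$, and put $k_{\rm opt}=t/m_{\rm opt}$. Suppose that

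$$\Psi'(a)>0\quad\text{and}\quad\Psi(a')<\Psi(a)\ \text{ for all }0\le a'<a.\tag{M}$$

Then

$$k_{\rm opt}\sim a\sqrt{\frac{\Psi'(a)}{(3\gamma-1)\Psi(a)}}\;\sqrt n,\tag{8}$$

and the minimal excess error over the oracle is asymptotic to $2\sqrt{(3\gamma-1)\Psi(a)\Psi'(a)/n}$.

If instead $\Psi(a')>\Psi(a)$ for some $a'<a$, then $k_{\rm opt}$ stays bounded.

*Proof.* Under (M), a subsequence with $m_{\rm opt}/n\to s>0$ would have limiting error $\mathcal E(a-s)>\mathcal E(a)$, whereas $m=\lfloor\sqrt n\rfloor$ achieves $\mathcal E(a)$. So $m_{\rm opt}=o(n)$, and it remains to minimize (4). In the second case, any $m=o(n)$ has error at least $\mathcal E(a)-o(1)$, while $T\sim a'n$ achieves $\mathcal E(a')<\mathcal E(a)$. ∎

## 4 Applications

We use two elementary bounds. First, $\mathrm{Tr}\big([M,yy^\top][M,yy^\top]^\top\big)=2|y|^2|My|^2-2(y^\top My)^2$ for symmetric $M$. Also $\tau(\Sigma)\tau(\Sigma M^2)-\tau(\Sigma M)^2\ge\sigma_{\min}^2\|M-\tau(M)\|^2$. If $M$ is bounded and independent of $m$ observations $y_j$, the cross terms have nonnegative mean, so

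$$\mathbb E\Big\|\Big[M,\sum_jy_jy_j^\top\Big]\Big\|^2\ge\frac{2m}n\,\mathbb Ew^2\,\Big(\sigma_{\min}^2\,\mathbb E\|M-\tau(M)\|^2-O(1/n)\Big).\tag{9}$$

Second, the oracle does at least as well as the best linear shrinkage. With $p=\operatorname{Var}H$, this reads

$$\Psi(a)\ge\Psi_{\rm lin}(a):=\Psi(0)+\frac{p^2}{p+\gamma\Psi(0)/a}.\tag{10}$$

### 4.1 Gaussian and nearly Gaussian noise

**Proposition 2.** If $F$ is the point mass at $1$, as for Gaussian or uniform noise, then (M) holds for every admissible $a$. Moreover, for every $H$ and $a>1$ there is $\gamma_0>1$ such that (M) holds whenever $\gamma<\gamma_0$.

*Proof.* As $\Psi$ depends only on $(H,F)$, we may take Gaussian data. Let $T/n\to a'\in(0,a)$. Lemma 1, Jensen's inequality and Steps 1–2 give uniformly bounded deterministic functions $f_n$ such that $M=f_n(S_T)$ satisfies $\mathbb E\|M-\Xi_T^O\|^2\to0$.

The statistic $S_t$ is sufficient. Hence the law of $S_T$ given $S_t$ is invariant under conjugation by the orthogonal matrices that commute with $S_t$. So $M_t=\mathbb E[M\mid S_t]$ is diagonal in $V_t$, and its error is at least that of $\Xi_t^O$. By Pythagoras,

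$$\Psi(a)-\Psi(a')\ge\limsup\mathbb E\|M-M_t\|^2 .$$

Now $[M,S_t-S_T]=[M-M_t,S_t]$, and $\|S_t\|_{op}\lesssim1$ outside a negligible event. By (9) and (10),

$$\Psi(a)-\Psi(a')\ge c\,(a-a')\big(\Psi_{\rm lin}(a')-\Psi(0)\big),$$

with $c>0$ independent of $a'$. Together with $\Psi(a)>\Psi(0)$, this proves (M).

If the second claim failed, there would be weight laws $F^{(l)}$ with second moments tending to $1$, and $a_l<a$, such that $\Psi^{(l)}(a)-\Psi^{(l)}(a_l)\le(a-a_l)/l$. Use $F^{(l)}$ in a dimension $n_l$ chosen as in Step 4. This sequence satisfies (H1) with $F$ the point mass at $1$. Theorem 1(i) and (7) then contradict the first claim. ∎

### 4.2 Inverse Wishart population

Let $\Sigma$ be white inverse Wishart with limiting mean $1$ and fixed spectral variance $p$, as in [7]. Its limiting density vanishes like a square root at the edges.

For some $s_n\to0$, with probability $1-O(n^{-10})$, the spectrum lies within $s_n$ of $\operatorname{supp}H$ and $H_n$ lies within Lévy distance $s_n$ of $H$. Theorem 1 is uniform over such matrices, since it holds for every sequence of them. As $\mathbb E\tau(\Sigma^4)=O(1)$, Theorem 1 and Corollary 1 also hold for the error averaged over $\Sigma$.

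Put $h=\alpha\psi(\alpha)$. The $S$-transform of $H$ is $1-ph$ [14], that is, $\psi=(1+h)/(1-ph)$. Since $A_1\operatorname{Im}\alpha=\operatorname{Im}h$ and $A_2\operatorname{Im}\alpha=\operatorname{Im}\psi$, we get $\delta=(1+p)/|1-ph|^2$. For $a\ge1$, (1) and (2) become

$$h=a\int\frac{z(1+h)w\,dF(w)}{1-ph-z(1+h)w},\qquad \Psi(a)=\frac{(1+p)^2}\pi\int_0^\infty\frac{\operatorname{Im}h(x)}{|1-ph(x)|^4}\frac{dx}x .$$

For Gaussian noise the equation is quadratic. It gives $\delta=(q+p\lambda)/(q+p)$ at the sample eigenvalue $\lambda=q/x$. Then $\Psi=\Psi_{\rm lin}$ and

$$k_{\rm opt}\sim\frac{p\sqrt n}{\sqrt{2(p+q)(p+q+p^2)}},$$

which justifies the substitution made in [6].

For other noises, the linear approximation of [7] amounts to replacing $\Psi$ by $\Psi_{\rm lin}$. If $F$ has unbounded support, as for the Gaussian, Student and Laplace norms, then $\Psi>\Psi_{\rm lin}$ strictly. Indeed, $\Psi-\Psi_{\rm lin}$ is the limiting mean squared distance between the oracle and the linear shrinkage. The oracle eigenvalues are at most $\|\Sigma\|_{op}$, while by (SV) a positive fraction of the sample eigenvalues exceed any given level. The overestimate of the error by the linear approximation, observed numerically in [7], therefore persists as $n\to\infty$.

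### 4.3 A noise for which the square-root law fails

**Proposition 3.** Assume (H2). There is $C=C(H)$ such that the following holds for all small $q=1/a$. Let $(2-q)w$ equal $1$ with probability $1-q$, and $1/q$ with probability $q$. Then

$$\lim\mathbb E\|\Xi_t^O-\Sigma\|^2\ge\frac1C,\qquad\limsup\min_m\mathbb E\|\Xi^H-\Sigma\|^2\le C\sqrt q,$$

and $\limsup k_{\rm opt}\le1+C\sqrt q$.

*Proof.* Constants here depend only on $H$. Let $T/n\to a'\le a$. Outside an exponentially unlikely event there are at most $2n$ large weights, and (SV) gives $\|S_T\|_{op}\lesssim a$. We have $[\Sigma,S_T]=[\Sigma-\Xi_T^O,S_T]$ and $\mathbb Ew^2\ge a/4$. So (9) gives

$$\mathcal E(a')\gtrsim qa'.$$

For an upper bound, let $E'$ be the part of $E_T$ coming from the small weights. Its mean is $\kappa\Sigma$ with $\kappa=(1-q)/(2-q)$, and $\mathbb E\|E'-\kappa\Sigma\|^2\lesssim1/a'$. The function $f(\lambda)=\min(\lambda/\kappa,\|\Sigma\|_{op})$ is a Lipschitz function of $(1+\lambda)^{-1}$. Lipschitz functions of symmetric matrices are Lipschitz for the Frobenius norm, so

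$$\|f(E_T)-\Sigma\|^2\lesssim\|(1+E_T)^{-1}-(1+\kappa\Sigma)^{-1}\|^2\lesssim\frac{\operatorname{rank}(E_T-E')}n+\|E'-\kappa\Sigma\|^2 .$$

Hence $\mathcal E(a')\lesssim qa'+1/a'$, and $\mathcal E(\sqrt a)\lesssim\sqrt q$. By the lower bound, every limit point $qa'$ of the optimal train fraction is $O(\sqrt q)$. ∎

## 5 Conclusion

The holdout error to second order is governed by the single function $\Psi$ in (2). Its value sets the cost of a small test set, and its derivative sets the cost of removing observations from the train set. Under (M) this gives the square-root law with its exact constant. For non-Gaussian noise, more observations can make the sample eigenvectors worse, and the law can then fail.

The expansion (4) applies to the Gaussian, Student and Laplace norms of [7] for every $q<1$, but we have not determined when (M) holds for them. Spiked populations, the expansion at $q=1$, and the expansion for $q>1$ with weights accumulating at zero are not covered.

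## Appendix

Throughout, $z=x+i\eta$ lies in a bounded set with $0<\eta\le1$. Integrals in $x$ run over $[-3R,3R]$ and constants may depend on $R$, unless stated otherwise.

### A.1 Stability of the self-consistent equations

Put

$$B(\beta)=a\int\frac{w^2\,dF}{|1-\beta w|^2},\qquad\mathcal F(\beta)=z\psi(z\varphi(\beta)),\qquad K(z)=\frac1{1-\mathcal F'(\beta(z))}.$$

For all $\beta,b\in\mathbb C^+$,

$$\operatorname{Im}\varphi(\beta)=B(\beta)\operatorname{Im}\beta,\qquad\operatorname{Im}\big(z\psi(zb)\big)=|z|^2A_2(zb)\operatorname{Im}b+\eta A_1(zb).\tag{A1}$$

In particular, $\mathcal F$ maps $\mathbb C^+$ to itself. Since $\varphi(\beta)=a+a\beta\int w^2(1-\beta w)^{-1}dF$, we also have

$$|\varphi(\beta)|\lesssim1+|\beta|B(\beta)^{1/2}.\tag{A2}$$

**Lemma 3.** Let $(\alpha,\beta)$ solve (1) for $(a,H,F)$, or for $(a_n,H_n,F_n)$ with $n$ large.

(a) $|z|^2A_2B<1$ and $|\alpha|\lesssim|z|$. Also $|1-\alpha\sigma|\gtrsim1$ on the support of the spectral law.

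(b) $|K|\ge\frac12$ and $\int|K|/|z|\,dx\lesssim\log^2(e/\eta)$.

(c) $|\alpha'|^2+|\alpha''|\lesssim\min\big(|K|/(\eta|z|),\ (\operatorname{Im}\alpha)^{-C_0}\big)$ for an absolute constant $C_0$.

(d) For every $\beta_1\in\mathbb C^+$, $\ \min(|\beta_1-\beta|,\operatorname{Im}\beta_1)\le12\,|K|\,|\beta_1-\mathcal F(\beta_1)|$.

*Proof.* (a) As in [13], (A1) gives $|z|^2A_2B=1-\eta A_1/\operatorname{Im}\beta<1$. Cauchy–Schwarz gives $|\varphi|^2\le aB$ and $|\psi|^2\le A_2$. Hence $|\alpha|^2A_2\le a$ and $|\beta|^2B\le1$, and (A2) bounds $\varphi=\alpha/z$.

If $\alpha\sigma\to1$ along a sequence, then along a subsequence $1/\alpha\to v\in\operatorname{supp}H$. Fatou's lemma gives $\int\sigma^2(\sigma-v)^{-2}dH\le a$, contradicting (H2). In particular, $A_r\asymp1$ and $B\lesssim|z|^{-2}$.

(b) We have $|\mathcal F'|\le|z|^2A_2B<1$. So $\operatorname{Re}K\ge\frac12$, and

$$|K|\le\frac{\operatorname{Im}\beta}{\eta A_1}\lesssim1+\frac{|z|^2}\eta .$$

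For bounded $r\ge\eta$, the Herglotz representation of a function with positive real part gives

$$\int_{|x|\le r}|K(x+i\eta)|\,dx\lesssim r|K(ir)|\log(er/\eta)\lesssim r\log(e/\eta).$$

Divide by $r$ and sum over dyadic $r$.

(c) Differentiating (1) gives $\beta'=K(\psi+\alpha\psi')$ and $\alpha'=\varphi+z\varphi'\beta'$. Thus $|\alpha'|\lesssim|K|/|z|$. Also $|\alpha'|\lesssim1/\eta$, since $\alpha$ is bounded. The first bound now follows from Cauchy's estimate and Harnack's inequality for $K$.

Suppose that $\alpha_1$, like $\alpha$, is bounded with $|1-\alpha_1\sigma|\gtrsim1$. Lagrange's identity and $\operatorname{Var}H>0$ give

$$\Big|\int\frac{\sigma^2\,dH}{(1-\alpha\sigma)(1-\alpha_1\sigma)}\Big|^2\le A_2(\alpha)A_2(\alpha_1)\big(1-c|\alpha_1-\bar\alpha|^2\big).\tag{A3}$$

With $\alpha_1=\alpha$ this yields $|K|\lesssim(\operatorname{Im}\alpha)^{-2}$. Moreover, $|z|\gtrsim\operatorname{Im}\alpha$ by (a), $\operatorname{Im}\beta\gtrsim|z|\operatorname{Im}\alpha$ by (A1), and $|\varphi''|\le2B/\operatorname{Im}\beta$. Differentiating $\alpha'$ once more gives the second bound.

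(d) Put $e=\beta_1-\mathcal F(\beta_1)$. We may assume $|e|\le\frac12\operatorname{Im}\beta_1$. In the coordinate $s\mapsto(s-\beta)/(s-\bar\beta)$, Schwarz's lemma writes $\mathcal F$ as $\zeta\mapsto\zeta\,k(\zeta)$, with $|k|\le1$ and $k(0)=\mathcal F'(\beta)$.

Let $\zeta$ be the image of $\beta_1$, and $D=|\beta_1-\bar\beta|$. Harnack's inequality for $1-k$ and a direct computation give

$$|1-k(\zeta)|\ge\frac{1-|\zeta|^2}{4|K|}=\frac{\operatorname{Im}\beta\operatorname{Im}\beta_1}{|K|D^2},\qquad|\zeta-\zeta k(\zeta)|\le\frac{4|e|\operatorname{Im}\beta}{D^2}.$$

So $|\zeta|\operatorname{Im}\beta_1\le4|K||e|$. Conclude with $|\zeta|\ge|\beta_1-\beta|/(|\beta_1-\beta|+2\operatorname{Im}\beta_1)$. ∎

### A.2 The mean resolvent below the scale $n^{-1/2}$

From now on, (1) is solved with data $(a_n,H_n,F_n)$, and $|T-a_nn|\le\sqrt n$. Put

$$\varepsilon=n^{-2}\eta_0^{-3}=n^{-0.497},\qquad\Lambda=\varepsilon/\eta_0=n^{0.004},\qquad\hat\varphi(\beta)=\frac1n\sum_{j:\,w_j\le\sqrt n}\frac{w_j}{1-\beta w_j}.$$

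With probability $1-O(1/n)$, the weights have three properties. Their sum is at most $C_1n$. At most $\log n$ of them exceed $\sqrt n$. Finally, for all $|\beta|\le n$ with $\operatorname{Im}\beta\ge1/n$,

$$|\hat\varphi(\beta)-\varphi(\beta)|\lesssim\log n\,\Big(\sqrt{B(\beta)/n}+\frac1{n\operatorname{Im}\beta}\Big).\tag{A4}$$

The first follows from Chebyshev's inequality and the second from $\mathbb P(w>\sqrt n)\lesssim1/n$. The third is Bernstein's inequality on a net of mesh $n^{-10}$, since each summand is at most $1/\operatorname{Im}\beta$.

In A.2 and A.3 we condition on such weights, so $\mathbb E$ acts on the $u_j$ only. Let $L_0=(1-\alpha\Sigma)^{-1}$ and

$$\Delta=\varepsilon+\sup_X|\mathbb E\tau(X(L-L_0))|,\qquad\mu=1+\sup_X|\mathbb E\tau(XG)|,\qquad g^2=1+\mathbb E\|G\|^2,$$

where $X$ ranges over deterministic matrices with $\|X\|_{op}\le1$.

**Lemma 4.** Uniformly for $\eta_0\le\eta\le1$,

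$$\Delta\lesssim n^{-1/9},\qquad\int\mu^2\,dx\lesssim1,\qquad\int\eta g^2\Delta^2\,dx\lesssim n^{-3/5}.$$

*Proof.* **Step 1: a variance bound.** With probability $1-O(e^{-cn})$, for all $r\in\mathbb C^n$,

$$\sum_j|v_j^\top r|^2\lesssim|r|^2,\qquad\sum_jw_j^2|v_j^\top r|^2\lesssim|r|^2+|Sr|^2.\tag{A5}$$

The first bound is (SV). For the second, at most $n/2$ weights exceed $2C_1$. By (SV), the corresponding $v_j$ form a matrix with least singular value $\gtrsim1$. The sum of $w_j(v_j^\top r)v_j$ over these indices equals $Sr+O(|r|)$, which proves the claim.

All quantities below are polynomially bounded in $n$, so the exceptional event is negligible. The Poincaré inequality on a product of spheres has constant $1/(n-1)$. With (A5), it shows that if $df=\tau(M\,dS)$, then

$$\operatorname{Var}f\lesssim n^{-2}\,\mathbb E\big(\|M\|^2+\|SM\|^2+\|MS\|^2\big)+e^{-cn}.\tag{A6}$$

We have $dG=L\,dS\,L$, $dL=z\,dG$ and $\|G\|_{op}+\|L\|_{op}\lesssim1/\eta$.

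Put $\ell^2=\mathbb E\|L\|^2$ and $\beta_1=z\,\mathbb E\tau(\Sigma L)$. From $\tau(S)\lesssim1$, $L=1+zG$ and $\operatorname{Im}(zL)=\eta LL^*$, we get

$$1+|z|g\lesssim\ell\lesssim g,\qquad\operatorname{Im}\beta_1\asymp\eta\ell^2,\qquad\operatorname{Var}\tau(XG)\lesssim\frac{\ell^2}{(n\eta)^2}.\tag{A7}$$

**Step 2: an approximate equation.** We claim that

$$|\mathbb E\tau(GX)-\hat\varphi(\beta_1)\,\mathbb E\tau(\Sigma LX)|\lesssim\varepsilon.\tag{A8}$$

Write $\tau(GX)=\frac1n\sum_jw_jp_j$ with $p_j=v_j^\top LXv_j$. By (A5), $|w_jp_j|\lesssim1/\eta$. The weights above $\sqrt n$ therefore contribute $O(\varepsilon)$.

For the other indices, use the identity $(n-1)\mathbb E\,u^\top W=\mathbb E\,\mathrm{Tr}((1-uu^\top)\nabla W)$ on the sphere, with $W=\sqrt\Sigma LXv_j$. It gives

$$(1-w_j\beta_1)\mathbb Ep_j=\mathbb E\tau(\Sigma LX)+w_j\operatorname{Cov}(z\tau(\Sigma L),p_j)+\frac{zw_j}n\mathbb E\big[v_j^\top L\Sigma LXv_j-2(v_j^\top Lv_j)p_j\big],$$

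where the covariance is bilinear. Multiply by $d_j/n$, where $d_j=w_j/(1-w_j\beta_1)$, and sum. Since $|d_j|\le1/\operatorname{Im}\beta_1$, Cauchy–Schwarz, (A5) and (A7) bound the sum of the last terms by

$$\frac{C|z|g\ell}{n\operatorname{Im}\beta_1}\lesssim\frac1{n\eta}\le\varepsilon .$$

The covariances add up to $\operatorname{Cov}(z\tau(\Sigma L),f)$, where $f=\tau(ZLX)$ and $Z=\sum_{w_j\le\sqrt n}d_jw_jv_jv_j^\top$. By (A5) and $\sqrt n\le1/\eta_0$,

$$\|Z\|_{op}+\|ZL\|_{op}\lesssim\frac1{\eta_0\operatorname{Im}\beta_1}.$$

The dependence of $f$ through $L$ has $M=zLXZL$, $SM=(L-1)XZL$ and $MS=LXZ(L-1)$. The dependence through $Z$ has $j$th gradient $n^{-1}d_jw_j\sqrt\Sigma(LX+X^\top L)v_j$. Each contributes at most $C\ell/(n\eta_0\operatorname{Im}\beta_1)$ to the Poincaré bound on the standard deviation of $f$. By (A7), the covariance is $O(n^{-2}\eta^{-2}\eta_0^{-1})=O(\varepsilon)$. This proves (A8).

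**Step 3: closing the equation.** Put $\hat\alpha=z\hat\varphi(\beta_1)$, $\alpha_1=z\varphi(\beta_1)$ and $B_1=B(\beta_1)$. Assume for now that $\hat\alpha$ and $(1-\hat\alpha\Sigma)^{-1}$ are bounded.

This assumption holds at $\eta=1$, because $\operatorname{Im}\beta_1\gtrsim1$ and $|1-\hat\alpha\sigma|\ge\eta/|z|$. By Lemma 3(a), it also holds whenever $|\hat\alpha-\alpha|$ is below a small constant. We will deduce from it that $\hat\alpha-\alpha=o(1)$. By continuity in $\eta$, it then holds down to $\eta_0$.

From (A8) and $L=1+zG$,

$$\mathbb E\tau(XL)=\tau\big(X(1-\hat\alpha\Sigma)^{-1}\big)+O(|z|\varepsilon),\qquad\beta_1=z\psi(\hat\alpha)+O(|z|^2\varepsilon).$$

Taking imaginary parts gives $|z|^2\operatorname{Im}\hat\varphi(\beta_1)\lesssim\operatorname{Im}\beta_1+\varepsilon$. By (A1) and (A4),

$$|z|^2B_1\lesssim1+\frac\varepsilon\eta+\frac{\log n}{\sqrt n\,\eta}\big(|z|^2B_1\big)^{1/2},$$

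so $|z|^2B_1\lesssim\Lambda$. Then (A4) gives $|\hat\alpha-\alpha_1|\lesssim\varepsilon$. Consequently, with $e=\beta_1-\mathcal F(\beta_1)$,

$$|e|\lesssim|z|\varepsilon,\qquad\Delta\lesssim\varepsilon+|\alpha_1-\alpha|,\qquad|\alpha_1-\alpha|\le|z|\sqrt{BB_1}\,|\beta_1-\beta|\lesssim\Lambda^{1/2}\frac{|\beta_1-\beta|}{|z|}.\tag{A9}$$

Also, (A2) gives $|\hat\varphi(\beta_1)|\lesssim\Lambda^{1/2}+\varepsilon/|z|\lesssim\Lambda$. Hence $\mu\lesssim\Lambda$ by (A8).

**Step 4: the uniform bound.** By (A1),

$$|z|^2A_2(\alpha_1)B_1=1-\frac{\eta A_1(\alpha_1)+\operatorname{Im}e}{\operatorname{Im}\beta_1}.$$

Let $\eta_1=C_2\varepsilon$ with $C_2$ large. Suppose first that $\eta\ge\eta_1$ or $\operatorname{Im}\beta_1\ge|z|\varepsilon^{1/2}$. Then the right side is at most $1+O(\varepsilon^{1/2})$.

We have $\operatorname{Im}\alpha_1\ge0$, because $\operatorname{Im}(\beta_1/z)\ge0$. Hence $|\alpha_1-\bar\alpha|\ge|\alpha_1-\alpha|$, and (A3) with Lemma 3(a) gives

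$$|\mathcal F(\beta_1)-\mathcal F(\beta)|\le\big(1+C\varepsilon^{1/2}-c|\alpha_1-\alpha|^2\big)|\beta_1-\beta| .$$

Thus either $|\alpha_1-\alpha|^2\lesssim\varepsilon^{1/2}$, or (A9) gives $|\alpha_1-\alpha|^3\lesssim\Lambda^{1/2}\varepsilon$. In both cases $|\alpha_1-\alpha|\lesssim\varepsilon^{1/4}$.

In the remaining case, $\eta<\eta_1$ and

$$\operatorname{Im}\alpha_1\le|z|B_1\operatorname{Im}\beta_1+\eta|\alpha_1|/|z|\lesssim\Lambda\varepsilon^{1/2}.$$

For any holomorphic $N:\mathbb C^+\to\mathbb C^+$, the Schwarz–Pick lemma gives

$$|N(x+i\eta_1)-N(x+i\eta)|\le\frac{\eta_1}\eta\min\big(\operatorname{Im}N(x+i\eta),\operatorname{Im}N(x+i\eta_1)\big).$$

So $\alpha_1$ moves by $O(\Lambda^2\varepsilon^{1/2})$ between the two heights. By the previous case, $\operatorname{Im}\alpha(x+i\eta_1)\lesssim\varepsilon^{1/4}$, so $\alpha$ moves by $O(\Lambda\varepsilon^{1/4})$. In all cases,

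$$\Delta+|\hat\alpha-\alpha|\lesssim\Lambda\varepsilon^{1/4}\le n^{-1/9}.$$

This closes the continuity argument.

**Step 5: the integrals.** We have $\mu\lesssim\min(\Lambda,1+\Delta/|z|)$, so $\mu^2\lesssim1+\Lambda n^{-1/9}/|z|$. This gives the second assertion.

For the third, note that $\eta g^2\lesssim\min(\mu,\operatorname{Im}\beta_1/|z|^2)$. By Lemma 3(d) and (A9), either $\Delta\lesssim\Lambda^{1/2}|K|\varepsilon$ or $\eta g^2\lesssim|K|\varepsilon/|z|$. In both cases,

$$\eta g^2\Delta^2\lesssim\Lambda^{3/2}\varepsilon\,n^{-1/9}\,|K|/|z|\le n^{-0.602}\,|K|/|z| .$$

Apply Lemma 3(b). ∎

### A.3 Proof of Lemma 1

The excluded weights contribute $O(1/n)$, so it suffices to argue conditionally. Let $\omega$ be the conditional version of $\omega_T$. Put

$$A=\Sigma-\delta(z),\qquad N=GAG^*,\qquad Q=\mathbb E\tau(AN),\qquad P=1+\mathbb E\frac1n\sum_{i,j}(1+|g_i|)(1+|g_j|)A_{ij}^2 .$$

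**Step 1: a priori bounds.** Let $U,U'\in\{G,L,G^*,L^*\}$, and let $Z$ be deterministic and bounded. Then

$$\mathbb E\|UAU'\|^2\lesssim\frac P{\eta^2},\qquad\mathbb E|\tau(ZUAU')|\lesssim g\sqrt P,\qquad\operatorname{Var}\tau(ZUAU')\lesssim\frac P{n^2\eta^4}.\tag{A10}$$

The first bound is read off in the eigenbasis. The second is Cauchy–Schwarz there, with weights $(1+|g_i|)(1+|g_j|)$. For the third, use (A6). Each term of $M$, $SM$ and $MS$ is a product of $Z$, one factor of type $U$, and one factor of type $UAU'$.

**Step 2: a pointwise bound on $Q$.** For $\Theta$ antisymmetric, rotate all the $u_j$ by $\exp(s\sqrt\Sigma\,\Theta\sqrt\Sigma)$. This preserves their joint law. Its derivative at $s=0$ is

$$\partial_\Theta S=\Sigma\Theta S-S\Theta\Sigma,\qquad\partial_\Theta G=L\Sigma\Theta G-G\Theta\Sigma L .$$

For $|x|\le3R$, take the bounded matrices $X=AL_0$ and $Y=\Sigma^{-1}L_0^{-1}$. Sum the identity $\mathbb E\tau(X\Theta Y\,\partial_\Theta N)=0$ over $\Theta=e_ie_j^\top-e_je_i^\top$, $i<j$, where $(e_i)$ is the canonical basis. Since $\sum_\Theta\Theta M\Theta=M^\top-\mathrm{Tr}M$, we obtain

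$$\mathbb E\big[\tau(YL\Sigma)\tau(XN)-\tau(YG)\tau(X\Sigma LAG^*)+\tau(YGAL^*\Sigma)\tau(XG^*)-\tau(YN)\tau(X\Sigma L^*)\big]=O\Big(\frac{g\sqrt P}{n\eta}\Big).$$

The right side collects the four transposed terms. Each is $1/n$ times the normalized trace of a product containing one $U$ and one $UAU'$.

By (A7) and (A10), we may factorize the four expectations at a cost $O(g\sqrt P/(n^2\eta^3))=O(\varepsilon g\sqrt P)$. The choice of $\delta$ gives $\tau(A\Sigma L_0L_0^*)=A_2-\delta A_1=0$. Therefore, with errors $O(\Delta)$,

$$\mathbb E\tau(YL\Sigma)\approx1,\qquad z\,\mathbb E\tau(YG)\approx\alpha,\qquad\bar z\,\mathbb E\tau(XG^*)\approx0,\qquad\mathbb E\tau(X\Sigma L^*)\approx0 .$$

Substitute $L=1+zG$ and $L^*=1+\bar zG^*$ in the second and third products. The terms coming from the identity matrix are $O(\mu^2)$. By (A10), the other terms add up to $\mathbb E\tau(X(1-\alpha\Sigma)N)+O(\Delta g\sqrt P)$. Since $X(1-\alpha\Sigma)=A$,

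$$|Q|\lesssim\mu^2+\Delta g\sqrt P.\tag{A11}$$

**Step 3: integration.** The quantity $Q$ need not be positive, but its integral is. The off-diagonal entries of $A$ do not depend on $x$, so

$$\mathcal Q(\eta):=\int_{\mathbb R}Q\,dx=\mathbb E\frac1n\sum_i\int_{\mathbb R}A_{ii}^2|g_i|^2dx+\mathbb E\frac1n\sum_{i\ne j}\frac{4\pi\eta\,\Sigma_{ij}^2}{(x_i-x_j)^2+4\eta^2},\tag{A12}$$

where the sums run over nonzero eigenvalues. Let $\mathcal Q^*(\eta)=\sup_{\eta\le s\le1}\mathcal Q(s)$. On $[-3R,3R]$ we have $\int|g_i|\,dx\lesssim\log n$, and

$$\int|g_ig_j|\,dx\lesssim\frac{\log n}{\eta+|x_i-x_j|}\lesssim\log n\Big(1+\int_\eta^1\frac{ds}{(x_i-x_j)^2+4s^2}\Big).$$

Hence $\int P\,dx\lesssim(1+\mathcal Q^*(\eta))\log^2n$.

For $|x|>3R$, use $|Q|\le C\,\mathbb E\|G\|^2$. Its integral over that region is at most $C+C\omega/\eta$, with $C$ independent of $R$. Now (A11), Cauchy–Schwarz and Lemma 4 give

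$$\mathcal Q^*(\eta)\le C_R+C\frac\omega\eta+C_R\Big(\frac{n^{-3/5}\log^2n}{\eta_0}\Big)^{1/2}\big(1+\mathcal Q^*(\eta)\big)^{1/2}.$$

The last coefficient tends to zero, so $\mathcal Q^*(\eta)\le C_R+C\omega/\eta$ after enlarging the constants. Keep the diagonal part of (A12), use $\operatorname{Im}g_i=\eta|g_i|^2$, and average over the weights. ∎

### A.4 Proof of Lemma 2

Expectations are now unconditional. The excluded weights change $\mathbb E\tau(XL)$ by $O(1/(n\eta))$. So Lemma 4 gives

$$\mathbb E\tau(XL)=\tau(XL_0)+O(n^{-1/9}),\qquad\eta_0\le\eta\le1.\tag{A13}$$

(a) At fixed $z$, the maps $\mathcal F$ converge locally uniformly. Their fixed points converge by Hurwitz's theorem. Now use (A13) and Lemma 3(a).

(b) Write $X=\Sigma^r$ and

$$I(z)=\frac nm\,\mathbb E\tau\big(X(G_{T+m}-G_T)\big),\qquad j_n(\eta)=\int f\operatorname{Im}I\,dx .$$

We must show that $j_n(\eta_0)$ converges.

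**Step 1: the size of $I$.** For $T\le l<T+m$ and $y=y_{l+1}$, we have $G_{l+1}-G_l=L_{l+1}yy^\top L_l$. Independence and exchangeability give, respectively,

$$\mathbb E|L_ly|^2=\frac{\operatorname{Im}\mathbb E\,z\tau(\Sigma L_l)}\eta,\qquad\mathbb E|L_{l+1}y|^2=\frac n{l+1}\,\frac{\operatorname{Im}\mathbb E\tau(L_{l+1})}\eta .$$

We have $\operatorname{Im}\tau(L_0)=A_1\operatorname{Im}\alpha$ and $n^{-1/9}\le\eta^{1/5}$. So (A13) and Cauchy–Schwarz give

$$|I(z)|\lesssim\eta^{-1}\big(\operatorname{Im}\alpha+\eta^{1/5}\big)^{1/2}.\tag{A14}$$

**Step 2: equicontinuity in $\eta$.** The Cauchy–Riemann equations and integration by parts give

$$j_n'=\int(f_\eta\operatorname{Im}I-f_x\operatorname{Re}I)\,dx,\qquad j_n''=\int\big((f_{\eta\eta}-f_{xx})\operatorname{Im}I-2f_{x\eta}\operatorname{Re}I\big)dx .$$

By Lemma 3(a), $\delta$ is a smooth function of $\alpha$ with bounded derivatives. Hence $|\nabla^2f|\lesssim1+|\alpha'|^2+|\alpha''|$.

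Fix $0<s\le1/5$ with $C_0s\le1/2$. Split the integral according to whether $\operatorname{Im}\alpha\le\eta^s$. Lemma 3(b), Lemma 3(c) and (A14) give

$$|j_n''(\eta)|\lesssim\eta^{-2+s/2}\log^2(e/\eta)+\eta^{-3/2}\lesssim\eta^{-2+s/4}.$$

Since $j_n'(1)=O(1)$, integrating twice yields

$$|j_n(\eta)-j_n(\eta_0)|\lesssim\eta^{s/4},\qquad\eta_0\le\eta\le1.\tag{A15}$$

**Step 3: convergence at fixed $z$.** Constants may now depend on $z$. Adding a vector $y$ changes $\mathrm{Tr}(XG)$ by

$$\frac{y^\top LXLy}{1-z\,y^\top Ly}.$$

Let $S_+=S+yy^\top$, with corresponding matrices $L_+,G_+$. The reciprocal of the denominator is $1+z\,y^\top L_+y$. It is bounded, because $yy^\top\le S_+$ implies $|y^\top L_+y|\le\|G_+\|_{op}$.

Adding another independent vector $\tilde y$ beforehand changes $L$ by a bounded multiple of $L\tilde y\tilde y^\top L$. Every term in the resulting change of the fraction contains two bilinear forms in $(y,\tilde y)$. Given the weights, each has mean square $O(w\tilde w/n)$. The expected change is thus at most

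$$\frac Cn\,\mathbb E\,w\tilde w(1+w+\tilde w)=O(1/n).$$

So $l\mapsto\mathbb E\tau(XG_l)$ has second differences $O(n^{-2})$. For fixed $h>0$, it follows that $I(z)$ is within $O(h)$ of the difference quotient over $\lfloor hn\rfloor$ observations. By part (a), that quotient tends to $(\Gamma_r(z,a+h)-\Gamma_r(z,a))/h$.

The function $\Gamma_r$ is differentiable in $a$ by the implicit function theorem, since $|\mathcal F'|<1$. Hence $I(z)\to\partial_a\Gamma_r(z,a)$.

By bounded convergence, $j_n(\eta)$ converges for each fixed $\eta$, to a limit independent of the sequences $T$ and $m$. Letting $\eta\to0$ in (A15) gives the same conclusion for $j_n(\eta_0)$. ∎
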